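\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\K}{\mathcal K}
\newcommand{\Reg}{\mathrm{Regret}_{\mathrm{Asymmetric},T}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of Length Generalization for Spectral Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Marsden, Dogariu, Agarwal, Chen, Suo and Hazan that spectral filtering with context $T^q$ has $\tilde O(\sqrt T)$ regret against spectral filtering with context $T$ on noiseless linear dynamical systems. The proof bounds the learner's total loss directly. It needs no conditioning of the inputs, no parameter recovery and no outside result on Hankel matrices. We also show that the published statement needs small corrections. In particular, the constant $1/8$ in its eigenvalue condition must be $1/4$, which is the value we attain.
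\end{abstract}

\section{Introduction}

The output of a marginally stable linear dynamical system (LDS) can depend on inputs from the arbitrarily distant past. Spectral filtering \cite{HSZ} predicts such a system by convolving the whole input history with a few fixed filters. Marsden et al.\ \cite{M} asked how much is lost when the learner may read only the last $T^q$ inputs while its benchmark reads all $T$. They called the excess loss the \emph{Asymmetric-Regret}. Their main theorem bounds it by $\tilde O(\sqrt T)$ when the eigenvalues of the system avoid a short interval near $1$.

Their proof follows the best full-context predictor. It assumes well-conditioned inputs, derives strong convexity, concludes that this predictor is close to one built from the true system, and shows that all such nearby predictors tolerate truncation. It also imports three estimates on the filters from \cite{HSZ}, one of which rests on Zolotarev's theory of rational approximation. How much of this is needed?

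The benchmark's loss is nonnegative, so its minimizer can be ignored. What remains is to exhibit one good short-context predictor and to run gradient descent against it. The estimates on the filters that this requires have proofs of a few lines each.

\subsection{Our Contributions}

We prove the following form of the main theorem of \cite{M} (Theorem 1 there, restated as Theorem 6; all references are to the arXiv version). The algorithm is theirs. Throughout, $\rho=\norm B\norm C+\norm D$.

\begin{theorem}\label{thm:intro}
Let $q\in[0,1]$ and $L=\lfloor T^q\rfloor\ge2$. Let $y_1,\dots,y_T$ be the outputs of the noiseless LDS \eqref{eq:lds} on arbitrary inputs of norm at most $1$, where $A$ is symmetric with eigenvalues in
\begin{equation}\label{eq:range}
\Big[0,\;1-\frac{\log T}{4T^q}\Big]\cup\Big[1-\frac1{T^{5/4}},\;1\Big].
\end{equation}
For $T$ larger than an absolute constant, Algorithm~\ref{alg} with context $L$, $\Theta(\log^2T)$ filters and a suitable radius and step size satisfies
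\[
\Reg\;\le\;\sum_{t=1}^T\norm{y_t-\hat y_t}^2\;=\;O\big(\norm B^2\norm C^2\sqrt T+\rho^2\log^4T\big).
\]
\end{theorem}

The conditioning hypothesis of \cite{M} is gone, the number of filters does not depend on the hidden dimension, and the bound controls the loss itself. Theorem~\ref{thm:main} gives the version with general parameters, including the step sizes and the rate of \cite{M}.

The statement printed in \cite{M} is false as it stands, and ours corrects it in three places. Proposition~\ref{prop:sharp} gives a counterexample for each.
\begin{enumerate}
\item[(a)] The printed range has $8T^q$ where \eqref{eq:range} has $4T^q$. The proof in \cite[Lemma 16]{M} reaches only $2(T^q-2)$. On the printed range we prove the bound $O(T^{3/4})$, which is tight up to a logarithm.
\item[(b)] Theorem 1 of \cite{M} leaves the projection radius $r$ unspecified, but Theorem 6 allows $r=\norm B\norm C$. This is too small. We take $r\ge c_0\rho$ for an absolute constant $c_0$.
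\item[(c)] Context $L=1$ costs an additional $O(T\norm{CB-D}^2)$, because the system \eqref{eq:lds} has a delay of two steps.
\end{enumerate}

\subsection{Related Work}

The filters, their scaling, and the comparator obtained by expanding the impulse response in them are due to Hazan, Singh and Zhang \cite{HSZ}. The problem, the algorithm and the geometric-series bound on the truncated response are from \cite{M}. Bounding total loss through one explicit comparator is standard; recent examples are \cite{MH,RAH}, which use a second-order learner and learned autoregressive terms. Lemma~\ref{lem:ogd} is the classical analysis of gradient descent for squared loss \cite{CLW}, with the projections and varying steps of \cite{Z}.

Lemmas~\ref{lem:feat}--\ref{lem:coef} replace the three estimates that \cite{M} takes from \cite{HSZ}. Lemma~\ref{lem:feat} uses Cauchy--Schwarz in place of an inductive $\ell_1$ bound on each filter. Lemma~\ref{lem:decay} is a weak form of the eigenvalue decay of Beckermann and Townsend \cite{BT}. Its device, a geometric subdivision of $[0,1]$, is familiar from Newman's work on rational approximation \cite{N} and was applied to Hankel matrices by Kapralov, Musco and Sheth \cite{KMS}. Lemma~\ref{lem:coef} extends the coefficient bound of \cite{HSZ} to delayed responses by an interpolation argument of Landau--Kolmogorov type. This lets us treat the algorithm as stated, whereas the appendix of \cite{M} adds a feature to it.

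\section{Background and Setting}

Vector norms are Euclidean and matrix norms are Frobenius, as in \cite{HSZ}. A noiseless LDS is given by
\begin{equation}\label{eq:lds}
x_{t+1}=Ax_t+Bu_t,\qquad y_{t+1}=Cx_t+Du_t.
\end{equation}
As in the analysis of \cite{M}, the matrix $A$ is symmetric with $0\preceq A\preceq I$, the inputs satisfy $\norm{u_t}\le1$, and the system starts at rest: $x_0=0$, $y_0=0$ and $u_t=0$ for $t<0$.

\subsection{Context Length and Asymmetric-Regret}

In round $t$ a predictor with context $L$ sees $y_{t-1}$ and the $T$-column matrix
\[
U_t=[\,u_{t-1},\dots,u_{t-L},0,\dots,0\,].
\]
Write $\ell_t(M,L)$ for the squared error of the predictor with parameters $M$ and context $L$. A learner that plays $M^1,\dots,M^T$ from a parameter set $\K_r$ has
\[
\Reg=\sum_{t=1}^T\ell_t(M^t,L)-\min_{M\in\K_r}\sum_{t=1}^T\ell_t(M,T).
\]

\subsection{Spectral Filtering}

Let $\mu_\alpha=(1-\alpha)(1,\alpha,\dots,\alpha^{T-1})^\top$ and $H=\int_0^1\mu_\alpha\mu_\alpha^\top\,d\alpha$. To $w\in\mathbb R^T$ associate the polynomial $g_w(z)=\sum_{j=1}^Tw(j)z^{j-1}$. Then
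\begin{equation}\label{eq:H}
w^\top Hw=\int_0^1(1-x)^2g_w(x)^2\,dx,\qquad H_{jj}=\frac1{j(4j^2-1)}\le\frac1{3j^3}.
\end{equation}
In particular $H$ is positive definite. Let $\sigma_1\ge\dots\ge\sigma_T$ be its eigenvalues and $\phi_1,\dots,\phi_T$ orthonormal eigenvectors. The features, the loss and the parameter set are
\begin{gather*}
X_{t,i}=\sigma_i^{1/4}U_t\phi_i,\qquad
\ell_t(M,L)=\Big\|y_t-y_{t-1}-\sum_{i=1}^kM_iX_{t,i}\Big\|^2,\\
\K_r=\{(M_1,\dots,M_k):\norm{M_i}\le r\text{ for all }i\}.
\end{gather*}

\section{Learning with a Short Context: A Direct Bound on the Loss}

Algorithm~\ref{alg} is projected online gradient descent on these losses.

\begin{algorithm}[ht]
\caption{Spectral filtering with context $L$ \cite[Algorithm 1]{M}}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} $T,L,k,r$, step sizes $\eta_t$, and a starting point $M^1\in\K_r$.
\FOR{$t=1,\dots,T$}
\STATE Predict $\hat y_t=y_{t-1}+\sum_{i=1}^kM_i^tX_{t,i}$ and observe $y_t$.
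\STATE Let $M^{t+1}$ be the Euclidean projection of $M^t-\eta_t\nabla_M\ell_t(M^t,L)$ onto $\K_r$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The spectrum of $A$ enters through one number $\tau$, which measures how much of $y_t-y_{t-1}$ comes from inputs outside the context. Put
\[
\tau=\max_{\alpha\in\operatorname{spec}A}\min\big\{e^{-(1-\alpha)L},\,(1-\alpha)T\big\},\qquad \Lambda=\log_2(2T).
\]

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0$ with the following property. Let $2\le L\le T$, $16\Lambda^2\le k\le T$, $r\ge c_0\rho$ and $1/(4\Lambda^2)\ge\eta_1\ge\dots\ge\eta_T>0$. Then Algorithm~\ref{alg} satisfies
\[
\Reg\;\le\;\sum_{t=1}^T\ell_t(M^t,L)\;\le\;\frac{5kr^2}{\eta_T}+220\,\norm B^2\norm C^2\,\tau^2T.
\]
If $M^1=0$ and the step size is constant, $r$ may be replaced by $c_0\rho$ in this bound.
\end{theorem}

The proof is in Appendix~\ref{app:proof}. Theorem~\ref{thm:intro} follows at once.

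\begin{proof}[Proof of Theorem~\ref{thm:intro}]
If $1-\alpha\ge\gamma\log(T)/T^q$, then $e^{-(1-\alpha)L}\le eT^{-\gamma}$. If $1-\alpha\le T^{-5/4}$, then $(1-\alpha)T\le T^{-1/4}$. So \eqref{eq:range} gives $\tau^2T\le e^2\sqrt T$. Take $k=\lceil16\Lambda^2\rceil$, $r\ge c_0\rho$, $M^1=0$ and $\eta_t=1/(4\Lambda^2)$.
\end{proof}

With $\gamma=1/8$ the same computation gives $O(T^{3/4})$ on the range printed in \cite{M}.

The diameter and gradient bounds in \cite[Lemma 12]{M} correspond to the steps $\eta_t=1/(2\sqrt{kt}\log T)$. Theorem~\ref{thm:main} allows these, and under \eqref{eq:range} it gives
\[
\big(10\,r^2k^{3/2}\log T+O(\norm B^2\norm C^2)\big)\sqrt T,
\]
which is the rate derived there. The constant step $1/(4\Lambda^2)$ from $M^1=0$ does better. If $\norm D=O(1)$ and, as \cite[Theorem 6]{M} assumes, $T\ge(4k\log T/(\norm B\norm C))^4$, it gives $O(\norm B^2\norm C^2(\sqrt T+k\log^2T))$ for every $r\ge c_0\rho$. This implies the bound $O(\norm B^2\norm C^2k^{3/2}\log(T)\sqrt T)$ of that theorem.

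\subsection{High Level Overview of the Proof}

The increment $y_t-y_{t-1}$ is a convolution $\sum_jG_ju_{t-j}$. Expand the sequence $(G_j)$ in the basis of all $T$ scaled filters, and call the coefficients $M^\star_i$. With context $L$, these coefficients reproduce the first $L$ terms of the convolution exactly. Keeping $k$ of them therefore leaves two errors. The lags beyond $L$ contribute a geometric series of size $O(\tau)$, and the filters beyond $k$ contribute almost nothing. Gradient descent loses at most twice as much as $M^\star$, plus $4kr^2/\eta_T$.

\section{Sharpness of the Hypotheses}

The following examples are scalar and have $D=1$. Each has $u_0=1$, so for large $T$ it meets the conditioning hypothesis $\sum_t(T-t)u_tu_t^\top\succeq(2\norm B\norm C/\sqrt T)I$ of \cite{M}.

\begin{proposition}\label{prop:sharp}
Let $16\Lambda^2\le k\le T$. In each case below there are inputs in $\{0,1\}$ on which Algorithm~\ref{alg} has the stated Asymmetric-Regret as $T\to\infty$, whatever the step sizes.
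\begin{enumerate}
\item[(a)] Fix $q\in(0,1)$ and $\gamma\in(0,1/4)$. If $A=1-\gamma\log(T)/T^q$, $B=C=1$, $L=\lfloor T^q\rfloor$ and $r\ge c_0\rho$, the regret is $\Omega(T^{1-2\gamma}/\log T)$.
\item[(b)] If $A=B=C=1$, $L=1$ and $r=\norm B\norm C=1$, the regret is $\Omega(T)$, although $CB=D$.
\item[(c)] If $A=C=1$, $B=2$, $L=1$ and $r\ge c_0\rho$, the regret is $\Omega(T)$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:sharp}. It is not used for Theorems~\ref{thm:intro} and~\ref{thm:main}.

\section{Discussion}

Length generalization in this model does not depend on identifying the system. It holds because differencing the output leaves little weight on old inputs. The weight that remains is what limits the method: an error of $T^{-\gamma}$ per round adds up to about $T^{1-2\gamma}$, so the threshold for $\tilde O(\sqrt T)$ regret is exactly $\gamma=1/4$. Appendix~\ref{app:var} adapts the proof to the algorithm of \cite{M} with two autoregressive terms. We have not treated their tensorized filters, nor optimized $c_0$.

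\appendix

\section{Proof of Length Generalization}\label{app:proof}

The proof uses one lemma on gradient descent and three on the matrix $H$. All four are proved in the next two subsections.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first inequality holds because losses are nonnegative.

Write $A=\sum_n\alpha_na_na_n^\top$ with orthonormal $a_n$, and set $R_n=Ca_na_n^\top B$. By Cauchy--Schwarz, $\sum_n\norm{R_n}\le\norm B\norm C$. Unrolling \eqref{eq:lds} gives $y_t-y_{t-1}=\sum_{j=1}^TG_ju_{t-j}$, where
\[
G_1=D,\qquad G_2=CB-D,\qquad G_j=-\sum_n(1-\alpha_n)\alpha_n^{j-3}R_n\quad(j\ge3).
\]
For $1\le i\le T$ define
\[
M_i^\star=\sigma_i^{-1/4}\sum_{j=1}^T\phi_i(j)\,G_j.
\]
Apply Lemma~\ref{lem:coef} to $w=\phi_i$ with $(m,\alpha)=(0,0)$, $(1,0)$ and $(2,\alpha_n)$. With $c_0=2c$, it gives
\[
\norm{M_i^\star}\le c\Big(\norm D+\norm{CB-D}+\sum_n\norm{R_n}\Big)\le c_0\rho.
\]
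Hence $M^\star=(M_1^\star,\dots,M_k^\star)$ lies in $\K_r$.

Since $\sum_i\phi_i\phi_i^\top=I$, we have $\sum_{i=1}^TM_i^\star X_{t,i}=\sum_{j=1}^LG_ju_{t-j}$. Therefore
\[
y_t-y_{t-1}-\sum_{i=1}^kM_i^\star X_{t,i}=\sum_{j=L+1}^TG_ju_{t-j}+\sum_{i=k+1}^TM_i^\star X_{t,i}.
\]
Lemma~\ref{lem:decay} with $p=\lfloor4\Lambda\rfloor$ gives $\sigma_i\le T^{-7}$ for $i>k$. Also $\sum_i\norm{U_t\phi_i}\le\sqrt T\norm{U_t}\le T$. So the last sum has norm at most $c_0\rho T^{-3/4}$, and
\begin{equation}\label{eq:comp}
\sqrt{\ell_t(M^\star,L)}\le\sum_{j=L+1}^T\norm{G_j}+\frac{c_0\rho}{\sqrt T}.
\end{equation}
For $L\ge2$, every eigenvalue $\alpha$ of $A$ satisfies
\[
\sum_{j=L+1}^T(1-\alpha)\alpha^{j-3}\le\min\{\alpha^{L-2},(1-\alpha)T\}\le e^2\tau,
\]
so the sum in \eqref{eq:comp} is at most $e^2\tau\norm B\norm C$. Squaring and summing over $t$,
\[
\sum_{t=1}^T\ell_t(M^\star,L)\le2e^4\norm B^2\norm C^2\tau^2T+2c_0^2\rho^2.
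\]
Now apply Lemma~\ref{lem:ogd} with $M=M^\star$, and use $4e^4<220$ and $4\le k/\eta_T$. For the last claim of the theorem, use $\norm{M^\star}^2\le kc_0^2\rho^2$.
\end{proof}

\subsection{Gradient Descent for the Squared Loss}

\begin{lemma}\label{lem:ogd}
If $1/(4\Lambda^2)\ge\eta_1\ge\dots\ge\eta_T>0$, then for every $M\in\K_r$,
\[
\sum_{t=1}^T\ell_t(M^t,L)\le2\sum_{t=1}^T\ell_t(M,L)+\frac{4kr^2}{\eta_T}.
\]
For a constant step size, $4kr^2$ may be replaced by $\norm{M^1-M}^2$.
\end{lemma}

\begin{proof}
Drop $L$ from the notation and let $d_t=\norm{M^t-M}^2\le4kr^2$. By Lemma~\ref{lem:feat},
\[
\norm{\nabla\ell_t(M^t)}^2=4\ell_t(M^t)\sum_{i\le k}\norm{X_{t,i}}^2\le\ell_t(M^t)/\eta_t.
\]
Projection does not increase the distance to $M$, and $\ell_t$ is convex, so
\[
d_{t+1}\le d_t-2\eta_t\big(\ell_t(M^t)-\ell_t(M)\big)+\eta_t\ell_t(M^t).
\]
That is, $\ell_t(M^t)\le2\ell_t(M)+(d_t-d_{t+1})/\eta_t$. Since $1/\eta_t$ is nondecreasing, the last terms sum to at most $\max_td_t/\eta_T$. For a constant step size they sum to at most $d_1/\eta_T$.
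\end{proof}

\subsection{Properties of the Hankel Matrix}

\begin{lemma}[Size of the features]\label{lem:feat}
$\sum_{i=1}^T\norm{X_{t,i}}^2=\norm{U_tH^{1/4}}^2\le\Lambda^2$.
\end{lemma}

\begin{proof}
For $n=1,2,4,\dots$, let $V_n$ keep the columns $n\le j<2n$ of $U_t$ and be zero elsewhere. Then $\norm{V_n}\le\sqrt n$, and $\norm{V_nH^{1/2}}\le\sum_{n\le j<2n}\sqrt{H_{jj}}\le1/\sqrt n$ by \eqref{eq:H}. Hence $\norm{V_nH^{1/4}}^2=\langle V_n,V_nH^{1/2}\rangle\le1$. Finally, $U_t$ is the sum of at most $\Lambda$ such blocks.
\end{proof}

\begin{lemma}[Decay of the eigenvalues]\label{lem:decay}
For every integer $p\ge1$ and every $i>p^2$, we have $\sigma_i\le4^{-p}T$.
\end{lemma}

\begin{proof}
Require $g_w$ to vanish to order $p$ at each point $1-2^{-n}$, $0\le n<p$. These are $p^2$ linear conditions on $w$. By Courant--Fischer and \eqref{eq:H}, it suffices to show that $(1-x)|g_w(x)|\le2^{-p}\sqrt T$ on $[0,1]$ for each unit vector $w$ that meets them.

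We have $|g_w|\le\sqrt T$ on the closed unit disc, which settles $x\ge1-2^{-p}$. Any other $x$ lies in $[1-2^{-n},1-2^{-n-1}]$ for some $0\le n<p$. The disc with center $1-2^{-n}$ and radius $2^{-n}$ lies in the unit disc, and $x$ is within half a radius of its center. The Schwarz lemma for a zero of order $p$ gives $|g_w(x)|\le2^{-p}\sqrt T$.
\end{proof}

\begin{lemma}[Size of the coefficients]\label{lem:coef}
There is an absolute constant $c$ such that, for every unit vector $w$, every $m\in\{0,1,2\}$ and every $\alpha\in[0,1]$,
\[
(1-\alpha)\Big|\sum_{j>m}w(j)\,\alpha^{j-1-m}\Big|\le c\,(w^\top Hw)^{1/4}.
\]
\end{lemma}

\begin{proof}
Here $\lesssim$ hides absolute constants. First let $F(z)=\sum_jb_jz^j$ be a nonzero real polynomial with $|F|\le1$ on the unit disc, and put $\varepsilon=\int_0^1F^2\le1$. We claim that $|b_m|\lesssim\varepsilon^{1/4}$. By Cauchy's estimate $|b_j|\le1$. So for $0<h\le1/2$ the quartic $\sum_{j\le4}b_jh^js^j$ is within $2h^5$ of $F(hs)$ for $s\in[0,1]$, and its $L^2[0,1]$ norm is at most $\sqrt{\varepsilon/h}+2h^5$. All norms on quartics are equivalent and $m\le2$, so $|b_m|\lesssim h^{-2}(\sqrt{\varepsilon/h}+h^5)$. Taking $h=\varepsilon^{1/10}/2$ proves the claim.

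Now write $g=g_w$ and $\sigma=w^\top Hw$. Fix $x\in[0,1)$, and let $\delta=(1-x)/2$ and $F(z)=\sqrt\delta\,g(x+\delta z)$. Cauchy--Schwarz gives $|g(z)|^2\le1/(1-|z|)$ for $|z|<1$, so $|F|\le1$ on the unit disc. By \eqref{eq:H}, $\int_0^1F^2=\int_x^{x+\delta}g^2\le\sigma/\delta^2$. The claim yields $\delta^{m+1/2}|g^{(m)}(x)|/m!\lesssim\sigma^{1/4}\delta^{-1/2}$, that is,
\[
|g^{(m)}(x)|\le c\,\sigma^{1/4}\frac{m!}{(1-x)^{m+1}}=c\,\sigma^{1/4}\frac{d^m}{dx^m}\frac1{1-x}.
\]
Integrating $m$ times from $0$ gives $|\sum_{j>m}w(j)\alpha^{j-1}|\le c\,\sigma^{1/4}\alpha^m/(1-\alpha)$. This proves the lemma for $0<\alpha<1$, and the endpoints follow by continuity.
\end{proof}

The proof of Theorem~\ref{thm:main} is now complete.

\section{Variants of the Setting}\label{app:var}

\paragraph{Context $L=1$.} Inequality \eqref{eq:comp} still holds. Its sum now includes $\norm{G_2}$, and the other terms total at most $e\tau\norm B\norm C$. So the bound of Theorem~\ref{thm:main} gains a term $O(T\norm{CB-D}^2)$.

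\paragraph{The conventions of the appendix of \cite{M}.} That appendix works with $y_t=\sum_{j\ge1}CA^{j-1}Bu_{t-j}$. This is \eqref{eq:lds} for the system $(A,AB,C,CB)$, so Theorem~\ref{thm:main} applies with $\rho\le2\norm B\norm C$. Here $L=1$ only affects constants, since then $\norm{G_2}=\norm{C(I-A)B}\le e\tau\norm B\norm C$. The same appendix adds $u_{t-1}$ as a feature and starts the filters at lag $2$. For that algorithm, give $u_{t-1}$ the coefficient $G_1$, expand $G_2,G_3,\dots$ in the filters, and replace $\Lambda$ by $\Lambda+1$.

\paragraph{Two autoregressive terms.} The algorithm analyzed in \cite[Appendix C]{M} predicts $y_t-2y_{t-1}+y_{t-2}$ from $u_{t-1}$, $u_{t-2}$, and filters that are built from $(1-\alpha)\mu_\alpha$ and start at lag $3$. Its Hankel matrix is dominated by the matrix $H$ of the same size, so Lemmas~\ref{lem:feat} and~\ref{lem:decay} persist. In Lemma~\ref{lem:coef} we get $\int_0^1F^2\le\sigma/\delta^4$. This costs a factor $O(1/(1-\alpha))$, which the extra factor $1-\alpha$ cancels. The convolution coefficients have norm $O(\rho)$ for $j\le3$ and equal $\sum_n(1-\alpha_n)^2\alpha_n^{j-4}R_n$ for $j\ge4$. Hence Theorem~\ref{thm:main} holds for $L\ge3$, with other constants and with
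\[
\tau=\max_{\alpha\in\operatorname{spec}A}(1-\alpha)e^{-(1-\alpha)L}\le1/L.
\]
For $q\ge1/4$ this gives regret $\tilde O(\sqrt T)$ for every spectrum in $[0,1]$.

\section{Proof of Sharpness}\label{app:sharp}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
In (a) and (c) the benchmark's total loss is at most $c_0^2\rho^2=O(1)$, by \eqref{eq:comp} with $L=T$. Moreover, in any round with $U_t=0$ the learner predicts $y_{t-1}$.

\emph{(a)} Write $A=\alpha=1-\delta$, so that $\alpha^L=(1+o(1))T^{-\gamma}$ and $1/\delta<L$ for large $T$. Let the input repeat a pattern of $L$ ones followed by $2L$ zeros. Consider the rounds $t=3Ln+2L+s$ with $0\le n<\lfloor T/(3L)\rfloor$ and $0\le s\le1/\delta$. There are $\Omega(T/\log T)$ of them. In each, $U_t=0$ and the inputs at lags $L+s+1,\dots,2L+s$ are ones. All $G_j$ with $j\ge3$ are negative, so
\[
|y_t-y_{t-1}|\ge\alpha^{L+s-2}(1-\alpha^L)=\Omega(T^{-\gamma}).
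\]
Square and sum over these rounds.

\emph{(b)} Take $u_t=1$ for $t\ge0$, so that $y_t-y_{t-1}=1$. By Cauchy--Schwarz,
\[
|\hat y_t-y_{t-1}|\le\sum_i\sigma_i^{1/4}|\phi_i(1)|\le(\tr H^{1/2})^{1/2}.
\]
By \eqref{eq:H}, $\tr H^{1/2}$ is the nuclear norm of the map from $\mathbb R^T$ to $L^2[0,1]$ given by
\[
w\mapsto(1-x)g_w(x)=\sum_{n\ge1}\big(w(1)+\dots+w(n)\big)(1-x)^2x^{n-1},
\]
where $w(j)=0$ for $j>T$. Adding the norms of these rank-one terms,
\[
\tr H^{1/2}\le\sum_{n\ge1}\sqrt{\frac{12}{(2n-1)(2n+1)(2n+2)(2n+3)}}
\le\frac1{\sqrt5}+\sum_{n\ge2}\frac{\sqrt3}{2n(n+1)}<0.9.
\]
So the learner errs by at least $0.05$ in every round.

For the benchmark, write $\sigma=\sigma_1\ge H_{11}=1/3$ and choose $\phi=\phi_1$ positive, by Perron's theorem. From $\sigma\phi(j)^2\le H_{jj}$ we get $\phi(j)\le j^{-3/2}$ and
\[
1-\phi(1)^2\le3\sum_{j\ge2}H_{jj}\le6\log2-4<0.16,
\]
so $\phi(1)>0.9$. Also $\sigma\phi(j)\ge H_{j1}\phi(1)$ and $\sum_{j\ge2}H_{j1}=1/6-o(1)$. The function $s^{1/4}(1+1/(6s))$ has its minimum at $s=1/2$, where it exceeds $1.12$. Thus for large $T$,
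\[
Z:=\sigma^{1/4}\sum_j\phi(j)\ge0.9\,\sigma^{1/4}\Big(1+\frac1{6\sigma}\Big)-o(1)>1.
\]
So $M=(1/Z,0,\dots,0)$ lies in $\K_1$. With full context its error in round $t$ is at most $\sum_{j>t}\phi(j)\le2/\sqrt t$, and its total loss is $O(\log T)$.

\emph{(c)} Here $y_t-y_{t-1}=u_{t-1}+u_{t-2}$. On the input $1,0,1,0,\dots$, every even round has $U_t=0$ and loss $1$.
\end{proof}

The argument of \cite{M} needs a larger radius at other context lengths too. Its Lemma 16 asserts that the comparator's coefficients have norm at most $\norm B\norm C$. For $A=0$ and $B=C=1$, one of them has absolute value $\phi_1(1)/\sigma_1^{1/4}$. This exceeds $1$, because $\phi_1(1)>0.9$ and $\sigma_1\le\tr H<0.39$.

\end{document}
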